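# The high order convex open mapping principle characterizes superreflexive spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Frankowska proved that a map with closed graph from a complete metric space to a uniformly smooth Banach space $Y$ is uniformly open of order $k$ as soon as the closed convex hulls of its truncated difference quotients of order $k$ contain a fixed ball. We show that, for each $k>1$, this statement is true exactly when $Y$ is superreflexive. For every other $Y$ there is a polynomial $P$ of degree four from a Hilbert space to $Y$ which satisfies the convex condition of order four at the origin, and whose values on the unit ball omit an open cone with vertex $P(0)$. Under a closed convex constraint in an $\ell^1$ space, a cubic polynomial does the same at order two. For superreflexive $Y$ we bound the Hölder constant of the inverse by a martingale invariant of $Y^*$, and we prove a lower bound of the same form when $\dim Y\ge 2$.

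*Key words:* High order inverse, Hölder metric regularity, martingale, open mapping principle, polynomial map, superreflexive space.

*Classification A.M.S.:* 49J53, 47J07, 46B10, 46G25.

## 1. INTRODUCTION

Let $G$ be a set-valued map with closed graph from a complete metric space $X$ to a real Banach space $Y\neq\{0\}$, and let $y_0\in G(x_0)$, $k\ge1$. Write $B$ for the closed unit ball of $Y$, $B_h(x)$ for the closed ball of center $x$ and radius $h$, and
$$A^k_h(x,y)=\frac{G(B_h(x))-y}{h^k}.$$
We compare two properties of $G$ at $(x_0,y_0)$. In both, the inclusion is required for all $(x,y)\in\operatorname{Graph}(G)$ near $(x_0,y_0)$ and all $h$ in a fixed interval $]0,h_0]$.

1. The *uniform open mapping principle* $(O_k)$: for some $\rho>0$, $\ \rho B\subset A^k_h(x,y)$.
2. The *convex principle* $(C_k)$: for some $\rho,M>0$,
$$\rho B\subset\overline{co}\,\big(A^k_h(x,y)\cap MB\big).\tag{1}$$

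The first amounts to Hölder regularity of $G^{-1}$ with exponent $1/k$ ([2], [5]). The second is easier to verify, because by separation (1) means that
$$\forall p\in Y^*,\qquad \sup\{\langle p,v\rangle\mid v\in A^k_h(x,y)\cap MB\}\ge\rho\|p\|.\tag{2}$$

For a $C^1$ map between Banach spaces, $(C_1)$ implies $(O_1)$ by the theorem of Graves [7], whatever $Y$ is. Frankowska [5, Theorems 3.1 and 3.2] showed that for set-valued maps $(C_1)$ implies $(O_1)$ when the norm of $Y$ is Fréchet smooth, and that $(C_k)$ implies $(O_k)$ when it is uniformly smooth. She deduced a test for Hölder invertibility of $C^k$ maps in terms of their Taylor expansions [5, Theorem 8.3].

Her variations of set-valued maps were studied further in [6], [8], and [14] discusses recent high order theorems. Several first order variational principles are known to characterize Asplund spaces [11]. We know of no work on the following question: *is the stronger assumption on $Y$ at orders above one really needed, and is it needed even for smooth maps?*

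There is a reason to expect that less would do. Bruck [3] proved that convex hulls of bounded sets are uniformly approximated by convex combinations of a bounded number of points exactly in the B-convex spaces, and these need not be reflexive [10]. However, the set $A^k_h(x,y)$ changes as soon as one of its elements has been used, and this leads to a different answer. Recall that $Y$ is superreflexive if and only if it has an equivalent uniformly smooth norm [4].

**THEOREM 1.1.** – *Each of the following statements, with $k$ fixed in the indicated range, holds if and only if $Y$ is superreflexive.*

(i) *($k>1$) $(C_k)$ implies $(O_k)$ for all set-valued maps with closed graph from complete metric spaces to $Y$.*

(ii) *($k\ge2$) $(C_k)$ implies $(O_k)$ for all restrictions of continuous $Y$-valued polynomials of degree at most three to closed convex subsets of $\ell^1$ spaces.*

(iii) *($k\ge4$) $(C_k)$ implies $(O_k)$ for all continuous polynomials of degree at most four from Hilbert spaces to $Y$.*

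*If $Y$ is not superreflexive, each statement fails for a map which sends a neighborhood of $x_0$ into the complement of a nonempty open cone with vertex $y_0$.*

Sufficiency already follows from [5] and [4], since neither property depends on the choice of an equivalent norm. Our contributions are:

1. necessity, in a form which excludes openness at any rate;
2. polynomial counterexamples in *every* non-superreflexive space, including $c_0$ and all reflexive ones, where the first order theorem of [5] does hold;
3. upper and lower bounds for the Hölder constant of the inverse.

In particular the Taylor expansion test of [5] characterizes superreflexivity at every order $k\ge4$. We do not settle the orders $2$ and $3$ for smooth maps without constraints.

Section 2 contains two elementary lemmas. The Hölder constant is estimated in Section 3. In Section 4 we derive a set-valued counterexample from a theorem of James. The polynomials are built in Section 5, and Section 6 applies them to Taylor expansions.

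## 2. THE CONVEX UNIFORM OPEN MAPPING PRINCIPLE

The following lemmas will be used to check $(C_k)$ in all our counterexamples.

**LEMMA 2.1.** – (i) *To prove $(C_k)$ it is enough to verify (1), with fixed $\rho$, $M$, $h_0$, at those points of a dense subset $S$ of $\operatorname{Graph}(G)$ which are near $(x_0,y_0)$.*

(ii) *$(C_k)$ implies $(C_{k'})$ for all $k'>k$.*

*Proof.* – Given $(x,y)$ and $h$, pick $(x',y')\in S$ with $d(x,x')\le h$ and $\|y-y'\|\le\rho h^k/2$. Since $B_h(x')\subset B_{2h}(x)$, inequality (2) at $(x',y',h)$ gives (2) at $(x,y,2h)$ with constants $2^{-k-1}\rho$ and $M+\rho$. For (ii), note that $A^k_{h^{k'/k}}(x,y)\subset A^{k'}_h(x,y)$ when $h\le1$. □

**LEMMA 2.2.** – *Let $e\in Y$ and $0<c\le1$. If a convex set contains $e+\frac13B$ and a point $-t(e+z)$ with $t\ge c$, $\|z\|\le\frac16$, then it contains $\frac c{12}B$.*

*Proof.* – For every $b\in\frac16B$ it contains
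$$\frac{1}{1+t}\big(-t(e+z)\big)+\frac t{1+t}(e+z+b)=\frac t{1+t}\,b.\qquad\square$$

## 3. INVERSE MAPPING THEOREM IN SUPERREFLEXIVE SPACES

A *dyadic martingale* is a family $(p_\beta)$, indexed by the binary words of length $|\beta|\le n$, such that $p_\beta=\frac12(p_{\beta0}+p_{\beta1})$ for $|\beta|<n$. Set
$$\Delta_\beta=\tfrac12(p_{\beta1}-p_{\beta0}),\qquad V_\varepsilon=\sum_{|\beta|<n}2^{-|\beta|}\big(\|\Delta_\beta\|-\varepsilon\big)_+ .$$
Let $J(\varepsilon)$ be the supremum of $V_\varepsilon$ over all dyadic martingales, of all lengths, in the closed unit ball $B^*$ of $Y^*$.

If $Y$ is superreflexive, so is $Y^*$. By Pisier's theorem [13] there are then $q\in[2,\infty[$ and $c>0$ such that $\sum2^{-|\beta|}\|\Delta_\beta\|^q\le c$ for all these martingales. Hence
$$J(\varepsilon)\le c\,\varepsilon^{1-q}<\infty.\tag{3}$$

**THEOREM 3.1.** – *Let $k\ge1$, $0<\rho\le M$, $\varepsilon=\rho/(8M)$, and assume that $J=J(\varepsilon)<\infty$. Let $y_1\in G(x_1)$, $y_2\in Y$, $r=\|y_1-y_2\|>0$ and*
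$$R=\frac{2}{1-2^{-1/k}}\ \frac{J^{1-1/k}}{\varepsilon}\Big(\frac rM\Big)^{1/k}.$$
*If (1) holds for all $(x,y)\in\operatorname{Graph}(G)\cap\big(B_R(x_1)\times B_{3r}(y_1)\big)$ and all $h\in\,]0,R]$, then $y_2\in G(B_R(x_1))$.*

*In particular, $(C_k)$ implies $(O_k)$ when $Y$ is superreflexive.*

*Remark.* – The passage from a martingale inequality to a nearly smooth convex function follows Pisier's renorming method [13], which has a related use in online optimization [15]. The final iteration is that of Graves.

*Proof.* – For $p\in B^*$ let $\varphi(p)\in[0,J]$ be the supremum of $V_\varepsilon$ over the martingales in $B^*$ starting at $p$. Joining two martingales under a new root gives
$$\varphi(p)+\varphi(q)+\|p-q\|\le2\varphi\Big(\frac{p+q}2\Big)+2\varepsilon .\tag{4}$$
Taking $q=-p$ of norm one, we get $J\ge1-\varepsilon\ge7\varepsilon$.

Fix $j\ge0$ and set $r_j=2^{-j}r$, $\lambda=r_j/(4J)$, $h=(\lambda/M)^{1/k}$ and
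$$\Phi(a)=\sup_{p\in B^*}\big(\langle p,a\rangle+\lambda\varphi(p)\big).$$
The function $\Phi$ is convex and Lipschitz, and $\|a\|\le\Phi(a)\le\|a\|+r_j/4$. By (4),
$$\Phi(a+z)+\Phi(a-z)\le2\Phi(a)+2\varepsilon\lambda\qquad(\|z\|\le\lambda).$$
Therefore every subgradient $p$ of $\Phi$ at $a$ satisfies
$$\Phi(a+z)\le\Phi(a)+\langle p,z\rangle+2\varepsilon\lambda\qquad(\|z\|\le\lambda).\tag{5}$$

Suppose that (1) holds at $(x,y,h)$ and that $a=y-y_2$ has norm greater than $r_j/2$. Then $\langle p,a\rangle\ge\Phi(a)-\Phi(0)>\|a\|/2$, so $\|p\|>1/2$. By (2) there is $v\in A_h^k(x,y)\cap MB$ with $\langle p,v\rangle\le-\rho/2$. Apply (5) with $z=h^kv$. We obtain a point $(x',y')$ of the graph such that
$$d(x,x')\le h,\qquad\Phi(y'-y_2)\le\Phi(y-y_2)-2\varepsilon\lambda .$$

Start from a point with $\|y-y_2\|\le r_j$ and repeat this step until $\|y-y_2\|\le r_j/2$. Before each step $\Phi(y-y_2)$ lies in $]r_j/2,5r_j/4]$. So there are at most $1+3J/(2\varepsilon)\le2J/\varepsilon$ steps, and their total length in $X$ is at most
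$$\frac{2J}{\varepsilon}\,h\le\frac{2J^{1-1/k}}\varepsilon\Big(\frac{r_j}M\Big)^{1/k}.$$

Do this for $j=0,1,\dots$, beginning at $(x_1,y_1)$. The above bounds add up to $R$, and $\|y-y_1\|\le 9r/4$ throughout, so (1) is available at every step. The points of $X$ converge to some $x_2\in B_R(x_1)$ and those of $Y$ converge to $y_2$. Since the graph is closed, $y_2\in G(x_2)$. The last assertion follows from (3). □

The next result shows that the factor $J^{1-1/k}$ cannot be avoided.

**THEOREM 3.2.** – *Let $\dim Y\ge2$, $k\ge1$, $0<\rho\le1$ and $0<T<\frac13J(24\rho)$. There exist a unit vector $e$ and a set-valued map $G:\mathbf R\to Y$ with closed graph and $0\in G(0)$, such that (1) holds with $M=4$ for all $h>0$ at every point of the graph with $\|y\|\le1$, and*
$$\operatorname{dist}\big(0,G^{-1}(-e/3)\big)\ge\frac{T^{1-1/k}}{72\rho}.$$

*Remarks.* – (a) Take $M=4$ and $r=1/3$. The smallest admissible $R$ in Theorem 3.1 then lies, up to factors depending only on $k$, between $\rho^{-1}J(24\rho)^{1-1/k}$ and $\rho^{-1}J(\rho/32)^{1-1/k}$, for $\rho<1/24$.

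(b) For $Y=\ell^p$, $1<p<\infty$, estimate (3) holds with $q=\max\{2,p/(p-1)\}$ [13]. It is attained up to a constant as $\varepsilon\to0$, either by steps $\pm2\varepsilon$ along successive basis vectors or by a stopped scalar random walk. So the smallest admissible $R$ has exact order $\rho^{-1-(q-1)(1-1/k)}$ as $\rho\to0$.

*Proof.* – Put $\delta=8\rho$. Choose $e\in Y$ and $e^*,q^*\in Y^*$ of norm one with $\langle e^*,e\rangle=1$ and $\langle q^*,e\rangle=0$. Take a martingale $(p_\beta)$ in $B^*$ with $V_{3\delta}>3T$. The two martingales
$$q_\beta=\tfrac12\big(p_\beta-\langle p_\beta,e\rangle e^*\big),\qquad q'_\beta=\langle p_\beta,e\rangle q^*$$
lie in $B^*$, vanish at $e$, and satisfy $V_{3\delta}(p)\le2V_\delta(q)+V_\delta(q')$. So one of them has $V_\delta>T$. Add $e^*$ to it and call the result $(\pi_\beta)$, with differences $\Delta_\beta$. Then $\|\pi_\beta\|\le2$, $\|\pi_\beta-\pi_\emptyset\|\le 2$ and $\langle\pi_\beta,e\rangle=1$.

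Let $T_\beta$ be the value of $V_\delta$ for the part of this martingale issued from $\beta$. Thus $T_\emptyset>T$, $T_\beta=0$ for words of maximal length, and otherwise
$$T_\beta=(\|\Delta_\beta\|-\delta)_++\tfrac12(T_{\beta0}+T_{\beta1}).$$
Define $L_\beta(y)=\langle\pi_\beta,y\rangle+3T_\beta/T$, $\ \Phi=\max_\beta L_\beta$, $\ \kappa=2\rho(12/T)^{1-1/k}$ and
$$G(s)=\{y\mid\Phi(y)\ge\Phi(0)-\kappa s\}.$$
Since $\Phi(-e/3)=\Phi(0)-1/3$, the distance in the statement equals $1/(3\kappa)$, which gives the lower bound.

To check (1), let $y\in G(s)$, $\|y\|\le1$ and $b\in\rho B$. If $h^k\le12/T$, then
$$\Phi(y+h^kb)\ge\Phi(y)-2\rho h^k\ge\Phi(y)-\kappa h,$$
so $b\in A^k_h(s,y)$.

Assume now that $h^k>12/T$, and let $\beta$ be a longest word with $L_\beta(y)=\Phi(y)$. A word of maximal length gives a value at most $\langle\pi_\emptyset,y\rangle+2<L_\emptyset(y)$. Hence $\beta0$ and $\beta1$ are defined, and
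$$L_{\beta0}(y)+L_{\beta1}(y)=2\Phi(y)-\tfrac6T(\|\Delta_\beta\|-\delta)_+ .$$
Both terms on the left are smaller than $\Phi(y)$. It follows that $\|\Delta_\beta\|>\delta$ and that both terms are at least $\Phi(y)-6\|\Delta_\beta\|/T$.

Pick $v_0\in B$ with $\langle\Delta_\beta,v_0\rangle\ge\frac34\|\Delta_\beta\|$ and set $v=v_0-\langle\pi_\beta,v_0\rangle e$. Then $\|v\|\le3$ and
$$\langle\pi_\beta\pm\Delta_\beta,\,b\pm v\rangle\ge\tfrac34\|\Delta_\beta\|-2\rho\ge\tfrac12\|\Delta_\beta\| .$$
Consequently $\Phi(y+h^k(b\pm v))\ge\Phi(y)$. So $b$ is the midpoint of two elements of $A_h^k(s,y)\cap4B$. □

## 4. THE CONVEX PRINCIPLE IN NON-SUPERREFLEXIVE SPACES

In this section and the next, $Y$ is not superreflexive. Fix $e\in Y$ and $e^*\in Y^*$ of norm one with $\langle e^*,e\rangle=1$, and set
$$\mathcal P=\{p\in Y^*\mid\|p\|\le3,\ \langle p,e\rangle=1\},$$
$$C=\{t(e+z)\mid t\ge0,\ \|z\|\le\tfrac13\},\qquad\Omega=\{-t(e+z)\mid t>0,\ \|z\|<\tfrac13\}.$$
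These two cones are convex, $\Omega$ is open and $0\in\overline\Omega$. Every $p\in\mathcal P$ is nonnegative on $C$ and negative on $\Omega$.

We use the following theorem of James ([9]; see also [1, Part 4]). *If a Banach space $E$ is not superreflexive, then for every $N$ there are $y_1,\dots,y_N\in E$ and $q_1,\dots,q_N\in E^*$ with $\|y_j\|\le2$, $\|q_i\|\le1$, such that $\langle q_i,y_j\rangle=1$ for $i\le j$ and $\langle q_i,y_j\rangle=0$ for $i>j$.*

**LEMMA 4.1.** – *For every $m\ge1$ there are vectors $w^m_\beta\in3B$, indexed by the binary words of length at most $m$, such that:*

(i) *$w^m_{\beta0}+w^m_{\beta1}=-e$ whenever $|\beta|<m$;*

(ii) *for each $\beta$, some $p\in\mathcal P$ vanishes on the space $E^m_\beta$ spanned by the $w^m_\alpha$, where $\alpha$ runs over the initial segments of $\beta$, including $\beta$ itself.*

*Proof.* – The hyperplane $\operatorname{Ker}e^*$ is not superreflexive. Apply James's theorem to it with $N=2^m$, and define $p_i\in\mathcal P$ by
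$$\langle p_i,y\rangle=\langle e^*,y\rangle+\langle q_i,y-\langle e^*,y\rangle e\rangle .$$
Let $N_\emptyset=\{1,\dots,2^m\}$, and let $N_{\beta0}$, $N_{\beta1}$ be the lower and upper halves of $N_\beta$. Put $w^m_\emptyset=0$ and, with $j=\max N_{\beta0}$,
$$w^m_{\beta0}=y_j-e,\qquad w^m_{\beta1}=-y_j .$$
Then $\langle p_i,w^m_\alpha\rangle=0$ for all $i\in N_\alpha$. So any $p_i$ with $i\in N_\beta$ satisfies (ii). □

Thus for $m$ consecutive steps one can offer two directions whose mean is $-e/2$, without ever allowing a path to enter $\Omega$.

**THEOREM 4.2.** – *If $Y$ is not superreflexive, there is a set-valued map $G:[0,1]\to Y$ with closed graph and $0\in G(0)$, which satisfies $(C_k)$ at $(0,0)$ for every $k>1$ and whose image does not meet $\Omega$.*

*Proof.* – Let $S$ be the set of all $(s,y)\in[0,1]\times Y$ such that
$$y\in\frac{1-s}{\log m}\,e+E^m_\beta+C$$
for some $m\ge2$ and some word $\beta$ with $|\beta|\le ms$. Define $G$ by $\operatorname{Graph}(G)=\overline S$. Letting $m\to\infty$ with $\beta=\emptyset$, we see that $0\in G(0)$. By Lemma 4.1 (ii), $y\notin\Omega$ for $(s,y)\in S$. Since $\Omega$ is open, the same holds on $\overline S$.

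Fix $k>1$, $h\in\,]0,\frac12]$ and $(s,y)\in S$ with $s\le\frac12$, and let $m,\beta$ be as above. Since $C$ is a convex cone, $e+\frac13B\subset A^k_h(s,y)$.

If $h\ge1/m$, then $|\beta|+1\le m(s+h)\le m$. Hence $(s+h,\ y+h^kw^m_{\beta i})\in S$ for $i=0,1$, and $-e/2\in co\,(A^k_h(s,y)\cap3B)$.

If $h<1/m$, put $c=\min\{1,k-1\}$. From $(k-1)\log m\le m^{k-1}\le h^{1-k}$ we get $ch^k\le h/\log m$. Hence $(s+h,\ y-ch^ke)\in S$, and $-ce\in A_h^k(s,y)$.

Lemmas 2.2 and 2.1 complete the proof. □

## 5. POLYNOMIAL MAPS

A polynomial has to offer suitable directions at every point near the origin, and not only at the points reached by following a branch in Lemma 4.1. We therefore add a nonnegative penalty in the direction $e$. It is designed so that, at every point and every scale, either the next step along a branch is available or the penalty can be lowered.

Let $\Gamma$ be the set of finite sequences of nonnegative integers $\gamma=(n,i_1,\dots,i_j)$ with $n\ge2$ and $0\le j\le n^4$. Those beginning with $n$ form a tree $\Gamma_n$ with root $r_n=(n)$. Write $\sigma\preceq\gamma$ if $\sigma$ is an initial segment of $\gamma$, possibly equal to it, and $\sigma\perp\gamma$ if the two are not comparable.

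For $\gamma$ as above put $w_\gamma=w^{n^4}_\beta$, where $\beta=(i_1,\dots,i_j)\bmod2$. Put $\ell_{r_n}=n^{-1}$, and $\ell_\gamma=n^{-2}$ for the other $\gamma\in\Gamma_n$. Then
$$\sum_{\sigma\preceq\gamma}\ell_\sigma^2\le2\ \text{ for all }\gamma,\qquad\sum_{\sigma\preceq\gamma}\ell_\sigma^2\ge1\ \text{ if $\gamma$ has no successor.}\tag{6}$$
Finally, let $Z$ be a dense subset of $\frac13B$, countable if $Y$ is separable.

### 5.1. A polynomial of degree four on a Hilbert space

**THEOREM 5.1.** – *If $Y$ is not superreflexive, there are a Hilbert space $H$ and a continuous polynomial $P:H\to Y$ of degree four with $P(0)=0$, which satisfies $(C_4)$ at $(0,0)$, and such that $P(\xi)\notin\Omega$ whenever $\|\xi\|\le1$. If $Y$ is separable, so is $H$.*

*Proof.* – **Step 1. Definition of $P$.** Set
$$\psi(t,s)=(1-s)(3t^2-2t^3)+2t^2(1-t)^2 .$$
For $|s|\le1$ and $c=1-s\in[0,2]$ we have
$$\psi=t^2\Big[2\big(1-t+\tfrac c2\big)^2+c-\tfrac{c^2}2\Big]\ge0,$$
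$$\frac{\partial}{\partial t}\big[\psi+4(t-1)^2\big]=(t-1)\big[8t^2-(6c+4)t+8\big].$$
The last bracket is nonnegative. So for $t'$ between $t$ and $1$,
$$\psi(t',s)-\psi(t,s)\le4\big[(t-1)^2-(t'-1)^2\big].\tag{7}$$
Moreover, for every $s$,
$$\frac{\partial\psi}{\partial s}\le-\frac12\quad\text{ if }|t-1|\le\tfrac14 .\tag{8}$$

Let $H=\ell^2(\Gamma)\oplus\ell^2(\Gamma)\oplus\ell^2(Z)\oplus\ell^2$ be the Hilbert sum, with elements $\xi=(u,x,v,s)$, where $s=(s_n)_{n\ge2}$. Put
$$\mu_\gamma=u_\gamma^2,\qquad D_\gamma=\sum_{\sigma\preceq\gamma}(x_\sigma-\ell_\sigma)^2,\qquad I_\gamma=\sum_{\sigma\perp\gamma}\mu_\sigma ,$$
and write $\mu(U)=\sum_{\gamma\in U}\mu_\gamma$. Define
$$F=\sum_\gamma\mu_\gamma^2w_\gamma,\qquad\Pi=\sum_\gamma\mu_\gamma(D_\gamma+I_\gamma),\qquad\Theta=\sum_nn^{-6}\psi(nx_{r_n},s_n),$$
$$P(\xi)=F+(36\,\Pi+\Theta)\,e+\sum_{z\in Z}v_z^2\,(e+z).\tag{9}$$

The maps $u\mapsto\mu\in\ell^1(\Gamma)$ and, by (6), $(u,x)\mapsto(D_\gamma+I_\gamma)\in\ell^\infty(\Gamma)$ are continuous polynomials of degree two. The monomials of $\Theta$ have bounded coefficients, have degree at most four and are divisible by $x_{r_n}^2$. Hence $P$ is a continuous polynomial of degree four, and $P(0)=0$.

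The terms $I_\gamma$ penalize the use of more than one branch, as the quadratic form of Motzkin and Straus [12] does for cliques in a graph. The terms $D_\gamma$ penalize the ends of the branches when $\xi$ is small. The term $\Theta$ plays the part of $(1-s)/\log m$ in Theorem 4.2.

**Step 2. The cone $\Omega$ is omitted.** By continuity it suffices to consider a finitely supported $\xi$ with $\|\xi\|\le1$. The finite set $\Lambda=\{\gamma\mid\mu_\gamma>I_\gamma\}$ is totally ordered, because two incomparable elements would give
$$\mu_\gamma>I_\gamma\ge\mu_\sigma>I_\sigma\ge\mu_\gamma .$$
By Lemma 4.1 some $p\in\mathcal P$ vanishes at all $w_\gamma$, $\gamma\in\Lambda$. Outside $\Lambda$ we have $\mu_\gamma^2\le\mu_\gamma I_\gamma$, so $\langle p,F\rangle\ge-9\Pi$. Since $\Theta\ge0$ and $p\ge0$ on $C$, we get $\langle p,P(\xi)\rangle\ge0$. Thus $P(\xi)\notin\Omega$.

**Step 3. Reduction of $(C_4)$.** Fix a finitely supported $\xi$ with $\|\xi\|\le\frac12$, and $h\in\,]0,1]$. Set
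$$\delta=\frac{h^2}{720},\qquad W=\frac{P(B_{2h}(\xi))-P(\xi)}{h^4}\cap4B .$$
Raising $v_z^2$ by $h^4$ requires a displacement of length at most $h^2$. Hence $e+Z\subset W$. By Lemmas 2.2 and 2.1 it remains to prove that
$$co\,W\ \text{ contains a point }-t(e+z)\text{ with }t\ge720^{-2},\ \|z\|\le\tfrac16 .\tag{10}$$

Call $\xi'\in B_{2h}(\xi)$ a *descent* if $P(\xi')-P(\xi)=-\delta^2(e+z)$ with $\|z\|\le\frac16$. The existence of a descent implies (10). To bound displacements we shall use $(1-\sqrt{1-\theta})^2\le\theta$ for $\theta\in[0,1]$. Let
$$U=\{\gamma\in\Gamma\mid D_\gamma+I_\gamma\ge\max(\mu_\gamma,\delta)\}.$$

**Step 4. The case $\mu(U)\ge\delta$.** For $0\le\theta\le\delta/\mu(U)$, multiply $u_\gamma$ by $\sqrt{1-\theta}$ for all $\gamma\in U$. The displacement is at most $\sqrt\delta$. No $I_\gamma$ increases, so $\Pi$ decreases by an amount
$$\eta(\theta)\ge\theta\sum_{\gamma\in U}\mu_\gamma(D_\gamma+I_\gamma)\ge\max\Big\{\theta\sum_{\gamma\in U}\mu_\gamma^2,\ \theta\delta\mu(U)\Big\}.$$
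The change of $F$ has norm at most $6\theta\sum_U\mu_\gamma^2\le6\eta(\theta)$. So the increment of $P$ is $-36\eta(\theta)(e+z)$ with $\|z\|\le\frac16$. The function $\eta$ is continuous, vanishes at $0$ and is at least $\delta^2$ at the other end of the interval. Hence some $\theta$ gives a descent.

**Step 5. The case where $\mu(U)<\delta$ and $\mu$ is not supported in $U$.** Let $\tau$ be a maximal element of the finite set $\{\gamma\notin U\mid\mu_\gamma>0\}$, say $\tau\in\Gamma_n$. We claim that
$$\bar\mu:=\mu\{\sigma\mid\sigma\not\preceq\tau\}<2\delta.\tag{11}$$
Indeed, every $\sigma\succ\tau$ with $\mu_\sigma>0$ belongs to $U$. If $\mu_\tau\le\delta$, then $I_\tau<\delta$ because $\tau\notin U$, and (11) follows. If $\mu_\tau>\delta$, then $I_\tau<\mu_\tau$, and every $\sigma\perp\tau$ satisfies
$$I_\sigma\ge\mu_\tau>\max(I_\tau,\delta)\ge\max(\mu_\sigma,\delta).$$
So all such $\sigma$ belong to $U$, and (11) holds again.

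There are three possibilities.

(a) *$\max(D_\tau,\delta)\le n^{-4}/4$.* Then $|nx_{r_n}-1|\le\frac1{2n}\le\frac14$. By (8), raising $s_n$ by $\sqrt\delta$ lowers $\Theta$ by at least $\frac12n^{-6}\sqrt\delta\ge4\delta^2$. Nothing else changes in (9), so a smaller increase of $s_n$ is a descent.

(b) *$D_\tau\ge\delta$ and $D_\tau>n^{-4}/4$.* Since $\tau\notin U$, we have $\mu_\tau>D_\tau$. For $0\le\theta\le\delta/D_\tau$, multiply $x_\sigma-\ell_\sigma$ by $\sqrt{1-\theta}$ for all $\sigma\preceq\tau$. The displacement is at most $\sqrt\delta$ and $F$ is unchanged. No $D_\gamma$ increases, so $\Pi$ decreases by at least $\mu_\tau\theta D_\tau$. By (7), $\Theta$ increases by at most
$$4n^{-4}\theta D_\tau\le16\mu_\tau\theta D_\tau .$$
For $\theta=\delta/D_\tau$ the quantity $36\Pi+\Theta$ has thus decreased by at least $20\delta^2$. By continuity, some $\theta$ gives a descent.

(c) *$D_\tau<\delta$ and $\delta>n^{-4}/4$.* If $\tau$ had no successor, (6) would give $\sqrt{D_\tau}\ge1-\|x\|\ge\frac12$, which is false. As $\xi$ is finitely supported, we can choose immediate successors $\gamma_0,\gamma_1$ of $\tau$, with even and odd last entries, such that $u$ and $x$ vanish at all $\sigma\succeq\gamma_i$. Let $\xi_i$ be obtained from $\xi$ by setting
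$$u_{\gamma_i}=h,\qquad x_{\gamma_i}=\ell_{\gamma_i}.$$
Then $\|\xi_i-\xi\|^2=h^2+n^{-4}\le4h^2$. At $\xi_i$ we have $D_{\gamma_i}=D_\tau$ and $I_{\gamma_i}=\bar\mu$, while $D_\sigma$ is unchanged at every other point of the support of $\mu$. So $\Pi$ increases by $h^2(D_\tau+2\bar\mu)$, and by (11)
$$\frac{P(\xi_i)-P(\xi)}{h^4}=w_{\gamma_i}+ae,\qquad0\le a=\frac{36(D_\tau+2\bar\mu)}{h^2}\le\frac14 .$$
Both vectors belong to $W$. By Lemma 4.1 their midpoint is $-(\frac12-a)e$, which proves (10).

**Step 6. The remaining case.** Now $\mu(\Gamma)=\mu(U)<\delta$. Take $n$ so large that $s_n=0$ and that $u,x$ vanish on $\Gamma_n$. Setting $x_{r_n}=\ell_{r_n}$ makes $D_{r_n}=0$, leaves $\Pi$ unchanged and raises $\Theta$ by $n^{-6}$. Then make the two moves of (c) with $\tau=r_n$. The total displacements have squared length $h^2+n^{-2}+n^{-4}$, and the increments of $P$ are $h^4(w_{\gamma_i}+ae)$ with
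$$0\le a=\frac{72\mu(\Gamma)}{h^2}+\frac{1}{n^6h^4}\le\frac1{10}+\frac1{n^6h^4}.$$
For large $n$ the displacements are at most $2h$ and $a\le\frac14$. So (10) follows as in (c). □

### 5.2. Order two under a convex constraint

The squares in (9) serve to produce nonnegative quantities. If positivity is imposed by a constraint instead, the order is halved.

**THEOREM 5.2.** – *If $Y$ is not superreflexive, there are a closed convex subset $K\ni0$ of an $\ell^1$ space and a continuous $Y$-valued polynomial $Q$ of degree three with $Q(0)=0$, such that $Q|_K$ satisfies $(C_2)$ at $(0,0)$ and $Q(\xi)\notin\Omega$ for all $\xi\in K$ with $\|\xi\|\le1$.*

*Proof.* – In the $\ell^1$-sum of $\ell^1(\Gamma)$, $\ell^1(\Gamma)$, $\ell^1(Z)$ and $\ell^1$, let
$$K=\{(\mu,\nu,\omega,s)\mid\mu\ge0,\ \omega\ge0,\ 0\le\nu_\gamma\le\ell_\gamma^2\text{ for all }\gamma\}.$$
Finitely supported points are dense in $K$. Put $g_\gamma=\ell_\gamma^2-\nu_\gamma$. Define $Q$ by (9), with $\omega_z$ in place of $v_z^2$ and with
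$$D_\gamma=\sum_{\sigma\preceq\gamma}g_\sigma,\qquad\Theta=\sum_n(1-s_n)(n^{-4}-g_{r_n}^2).$$
Since $n^{-4}-g_{r_n}^2=\nu_{r_n}(2n^{-2}-\nu_{r_n})$, this is a continuous cubic polynomial vanishing at $0$. We have $D_\gamma\ge0$ and $\Theta\ge0$ when $\xi\in K$ and $\|\xi\|\le1$, so Step 2 applies unchanged.

For Steps 3–6, keep $\delta$ and $U$, and replace $B_{2h}(\xi)$ by $K\cap B_{2h^2}(\xi)$ in the definitions of $W$ and of a descent. The moves become the following.

- In Step 3, raise $\omega_z$ by $h^4$.
- In Step 4, multiply $\mu$ by $1-\theta$ on $U$. The displacement is at most $\delta$, and the other estimates are the same.
- In Step 5 (a), $g_{r_n}\le n^{-4}/4$ gives $n^{-4}-g_{r_n}^2\ge n^{-4}/2\ge2\delta$. So raising $s_n$ by $\delta$ lowers $\Theta$ by at least $2\delta^2$.
- In Step 5 (b), multiply $g_\sigma$ by $1-\theta$ for $\sigma\preceq\tau$. The displacement is at most $\delta$, and $\Theta$ increases by at most $4\theta D_\tau^2\le4\mu_\tau\theta D_\tau$.
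- In Step 5 (c), a node without successor would satisfy $D_\tau\ge1-\|\nu\|\ge\frac12$. Set $\mu_{\gamma_i}=h^2$ and $\nu_{\gamma_i}=n^{-4}$. The displacement is $h^2+n^{-4}\le2h^2$, and the increments are as before.
- In Step 6, first set $\nu_{r_n}=n^{-2}$. This raises $\Theta$ by $n^{-4}$. Both quantities tend to zero as $n\to\infty$.

All these moves stay in $K$, so (10) holds. Displacements of length at most $2h^2$ now produce increments of order $h^4$, and Lemmas 2.2 and 2.1 give $(C_2)$. □

*Proof of Theorem 1.1.* – If $Y$ is superreflexive, the three statements follow from Theorem 3.1. Otherwise Theorems 4.2, 5.2 and 5.1, together with Lemma 2.1 (ii), contradict (i), (ii) and (iii) respectively. □

## 6. APPLICATION TO TAYLOR EXPANSIONS

Let $f$ be a map from a Banach space to $Y$, of class $C^k$ near $x_0$, and set
$$\mathcal T_h(x)=\Big\{\sum_{i=1}^k\frac{h^{i-k}}{i!}f^{(i)}(x)(v,\dots,v)\ \Big|\ \|v\|\le1\Big\}.$$
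Written in primal form, the test of [5, Theorem 8.3] asks that for some $\rho,M>0$, all $x$ near $x_0$ and all small $h>0$,
$$\rho B\subset\overline{co}\,(\mathcal T_h(x)\cap MB).\tag{12}$$

**COROLLARY 6.1.** – *For an integer $k\ge4$ the following statements are equivalent:*

(i) *$Y$ is superreflexive;*

(ii) *for every $f$ satisfying (12) there is $L>0$ such that $\operatorname{dist}(x,f^{-1}(y))\le L\|f(x)-y\|^{1/k}$ for all $(x,y)$ near $(x_0,f(x_0))$;*

(iii) *every continuous polynomial of degree at most four from a Hilbert space to $Y$ satisfying (12) maps each neighborhood of $x_0$ onto a neighborhood of its value at $x_0$.*

*Proof.* – By Taylor's formula, the Hausdorff distance between $\mathcal T_h(x)$ and $A^k_h(x,f(x))$ tends to zero as $(x,h)\to(x_0,0)$. In view of (2), condition (12) is therefore equivalent to $(C_k)$. So (i) implies (ii), by Theorem 3.1 applied on a small closed ball around $x_0$. Clearly (ii) implies (iii). Finally (iii) implies (i), by Theorem 5.1 and Lemma 2.1 (ii). □

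*Remark.* – For $k=2,3$, statement (i) still implies (ii), and some assumption on $Y$ is still needed. Consider the quadratic map $f(x)=\sum_{i,j}(-1)^jx_{ij}^2e_i$ from $\ell^1(\mathbf N^2)$ to $\ell^1$. At every finitely supported point it has the increments $\pm h^2e_i$ within distance $h$, so it satisfies $(C_2)$. Yet $\sum_i|f(x)_i|^{1/2}\le\|x\|$, so its image has empty interior. We do not know whether (ii) implies (i) for these two orders. By Theorem 5.2, a closed convex constraint is enough to make superreflexivity necessary.
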